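# Exact minimax rates for bandwidth selection uniformly over rolling windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rolling bandwidth selection, a local polynomial estimator of degree $p$ is tuned by minimizing its design-weighted conditional MISE over a window. We find the minimax rate of the largest relative error over the windows containing a given point. The regression function has Hölder smoothness $s>p+1$, and the errors have four moments. The design density is bounded away from zero and has Hölder smoothness $t\in[0,1]$, with small local oscillation if $t=0$. The windows are interior, and the mean squared derivative of order $p+1$ is bounded below on them. For local linear smoothing the rate is
$$n^{-(s-2)/(2s+1)}+n^{-(2+t)/5}.$$
The second term is caused by windows about as long as the bandwidth. Under our assumptions, the uniform rate $n^{-2/5}\log n$ stated by Giordano & Parrella (2014) loses its logarithm if $s\ge12$, and improves by a power of $n$ if $s>12$ and $t>0$. It is unattainable if $s<12$. We also find the exact rate when the position of the window varies, and attain it without knowing $s$ or $t$, given an upper bound on $s$ and the constants of the model class.

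**AMS subject classifications:** 62G08, 62G20, 62C20.

## 1. Aims and background

Consider the regression model
$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with design density $f$ on $[0,1]$ and error variance $\sigma^2$. The derivative $m^{(v)}$ is estimated by a local polynomial of degree $p\ge1$, with $p-v$ odd.

Giordano & Parrella (2014) proposed to smooth at a point $x$ with the bandwidth that is best for the window $I=[x-a/2,x+a/2]$. The length $a$ moves the method between local and global smoothing. Since $a$ is chosen from the data, a guarantee is needed for all lengths at once. Their Theorem 1 states, for $p=1$, $v=0$ and a neural network plug-in selector, that
$$\sup_{a>0}\big|\hat h_I/h_I-1\big|=O_p(n^{-2/5}\log n).\tag{2}$$
Here $h_I$ minimizes the conditional mean integrated squared error (MISE) on $I$, and we read their relative error in absolute value.

Our aim is to find the best rate that any selector can have in (2). Suppose that $m$ has Hölder smoothness $s>2$, that $f$ is bounded away from zero with Hölder smoothness $t\in[0,1]$, and that the errors have four moments. For $t=0$ we ask that $f$ have small local oscillation, as every continuous density does. Consider interior windows on which the mean of $(m'')^2$ is bounded below. We prove that the minimax rate is
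$$n^{-(s-2)/(2s+1)}+n^{-(2+t)/5}.\tag{3}$$
The result extends to general $p$ and $v$ and, with exact logarithmic factors, to all positions of the window simultaneously.

The first term of (3) is the familiar rate for estimating $m''$ at a point. The second appears to be new, and no smoothness of $m$ removes it. Across a window of length about $n^{-1/5}$, the variance of the smoother can change by a fraction $n^{-t/5}$. The criterion weights the parts of the window by $f$, and these weights can be learned only to relative accuracy $n^{-2/5}$. The product of the two quantities turns out to be an unavoidable error. Uniform selection can therefore be polynomially harder than selection at a point or on a fixed window.

Our selector differs from that of Giordano & Parrella, and it needs more smoothness to reach (2) than the continuity of $m''$ which they assume. More smoothness is necessary: Theorem 4 shows that, under their assumptions, (2) fails for every selector at some fixed regression function.

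Section 2 formulates the problem and Section 3 describes the selector. Section 4 reviews the known rates and gives the main theorem. Section 5 treats long windows, unknown smoothness and fixed regression functions. The assumptions and all proofs are collected in the appendix.

## 2. The problem: One bandwidth for each window

Put $k=p+1$ and $h_*=n^{-1/(2k+1)}$. With $z_i=(X_i-u)/h$ and $\mathbf z_i=(1,z_i,\dots,z_i^p)^T$, the estimator of $m^{(v)}(u)$ is $\sum_iW_i(u;h)Y_i$, where
$$W_i(u;h)=\frac{v!}{nh^{v+1}}\,\mathbf e_v^TS_n^{-1}\mathbf z_iK(z_i),\qquad S_n=\frac1{nh}\sum_iK(z_i)\mathbf z_i\mathbf z_i^T,$$
and $\mathbf e_0,\dots,\mathbf e_p$ are the unit vectors.

Fix a compact interval $\chi\subset(0,1)$. A *window* is a closed interval $I\subseteq\chi$. Let $\nu_I$ be the law of $X$ given $X\in I$, or the point mass if $I$ is a point. The exact conditional MISE on $I$ is
$$M_I(h)=\int\Big[\Big\{\sum_iW_i(u;h)m(X_i)-m^{(v)}(u)\Big\}^2+\sigma^2\sum_iW_i^2(u;h)\Big]d\nu_I(u).\tag{4}$$
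The weighting by $f$ is that of Ruppert *et al.* (1995) and Giordano & Parrella (2014).

The target $h_I$ minimizes (4) over $H_n=[n^{-1/2},\bar h_n]$, where $\bar h_n$ is any fixed sequence with $\bar h_n\to0$ and $\bar h_n/h_*\to\infty$. Our results hold for every choice of minimizer.

Given $\kappa>0$, call $I$ *admissible* if
$$|I|^{-1}\int_I\{m^{(k)}(u)\}^2du\ge\kappa,\tag{5}$$
where the average over a point is the value there. This is a quantitative form of the usual requirement that $m^{(k)}\not\equiv0$ on $I$, and it allows zeros of $m^{(k)}$ inside $I$. If $m^{(k)}(x_0)\ne0$, then all windows containing $x_0$ are admissible for some $\kappa$.

Fix an interior point $x_0$ of $\chi$, and let $\alpha_0$ be a quarter of its distance from the boundary of $\chi$. Let $D\in[0,1]$ and $\alpha\in[0,\alpha_0]$, both possibly depending on $n$. Denote by $\mathcal I(D,\alpha)$ the family of windows of length at least $\alpha$ that meet $[x_0-D,x_0+D]$. The loss of a selector $\hat h=(\hat h_I)$ is
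$$\mathcal L_{D,\alpha}(\hat h)=\sup\big\{|\hat h_I/h_I-1|:\ I\in\mathcal I(D,\alpha)\text{ admissible}\big\}.\tag{6}$$
Thus $\mathcal L_{0,0}$ covers all lengths at $x_0$, as in (2), and $\mathcal L_{1,0}$ covers all lengths and all positions.

## 3. The rolling double smoothing algorithm

We substitute a pilot estimate into the exact risk. This is the double smoothing idea of Müller (1985) and Härdle *et al.* (1992), and it is related to the pre-asymptotic substitution of Fan & Gijbels (1995). Define
$$\lambda(y)=\log\Big(e+\frac{D+\alpha}{y}\Big),\qquad\lambda_0=\lambda\big(n^{-1/(2s+1)}\big),\qquad b=(\lambda_0/n)^{1/(2s+1)}.\tag{7}$$
Fix an integer $d\ge\lceil s\rceil-1$ and a $C^\infty$ function $\Lambda$, supported on $[-1,1]$, with $\sum_{j\in\mathbb Z}\Lambda(\cdot-j)=1$.

- *Step 1.* For $\beta>0$, let $\tilde P_j$ be the least squares polynomial of degree $d$ fitted to the observations with $|X_i-j\beta|\le\beta$. Put $\tilde m_\beta(u)=\sum_j\Lambda(u/\beta-j)\tilde P_j(u)$. The pilot is $\tilde m=\tilde m_b$.
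- *Step 2.* Order the observations by $X_i$. Let $\hat\sigma^2$ be half the mean squared difference of consecutive responses (Rice, 1984).
- *Step 3.* Let $\hat f$ be the histogram of the $X_i$ with bin width $w=1/\lceil n^{7/10}\rceil$. Define $\hat\nu_I$ from $\hat f$ as $\nu_I$ is defined from $f$.
- *Output.* For each window, $\hat h_I$ minimizes over $H_n$ the criterion
$$\hat M_I(h)=\int\Big[\Big\{\sum_iW_i(u;h)\tilde m(X_i)-\tilde m^{(v)}(u)\Big\}^2+\hat\sigma^2\sum_iW_i^2(u;h)\Big]d\hat\nu_I(u).\tag{8}$$

Steps 1–3 are performed once for the whole family, and none of them uses $t$. The pilot is needed only on a fixed compact interval $\chi^+\subset(0,1)$ containing $\chi$ in its interior. If a required matrix is singular or a bin is empty, the undefined quantities are given arbitrary values. This event has probability tending to zero.

## 4. Theoretical results for the uniform rate

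Most earlier rates concern a single criterion. For a global bandwidth, Ruppert *et al.* (1995) obtain $n^{-2/7}$ and Fan & Huang (1999) obtain $n^{-2/5}$. Härdle *et al.* (1992) and Heiler & Feng (1998) construct root-$n$ selectors by double smoothing, and Huang & Fan (1996) report that rate for local linear regression. Lower bounds for global selection in density estimation are due to Hall & Marron (1991) and Fan & Marron (1992).

For a single point, the closest result is the optimal rate of Wang & Gasser (1996), which is $n^{-2/9}$ with four derivatives. Criteria localized to a neighbourhood appear in Hall & Schucany (1989) and Fan *et al.* (1996). We know of no earlier rate that is uniform in the length of the window, apart from (2).

Let $\mathcal P$ be the class of models satisfying assumptions (a1)–(a3) of the appendix. These are the moment and smoothness conditions described in Section 1, with $s>k$. Assumption (a4) on the kernel is always in force and covers the Epanechnikov kernel. We call $\rho_n$ a *lower bound* for a loss $\mathcal L$ if, for some $c>0$,
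$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{P\in\mathcal P}P\{\mathcal L(\hat h)\ge c\rho_n\}\ge1/7,\tag{9}$$
where the infimum is over all selectors. We call $\rho_n$ the *exact rate* if, in addition, the selector of Section 3 satisfies $\mathcal L(\hat h)=O_p(\rho_n)$ uniformly over $\mathcal P$.

**Theorem 1.** *Under assumptions (a1)–(a4), for every $s>k$ and $t\in[0,1]$:*

*i) the exact rate for $\mathcal L_{0,0}$, the loss over all admissible windows containing $x_0$, is*
$$n^{-(s-k)/(2s+1)}+n^{-(k+t)/(2k+1)};$$

*ii) the exact rate for $\mathcal L_{1,0}$, the loss over all admissible windows in $\chi$, is*
$$\Big(\frac{\log n}{n}\Big)^{(s-k)/(2s+1)}+n^{-(k+t)/(2k+1)}\sqrt{\log n}.$$

*The lower bound in i) already holds for the windows of positive length centred at $x_0$.*

**Corollary 1.** *Let $p=1$, $v=0$ and $m''(x_0)\neq0$. Assume (a1), (a3) and (a4), and let $f$ be positive and continuous on $[0,1]$. If $s\ge12$, then*
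$$\sup_{I\ni x_0}|\hat h_I/h_I-1|=O_p(n^{-2/5}).$$
*If $s>12$ and $f$ is Hölder continuous with any positive exponent, the supremum is $O_p(n^{-2/5-c})$ for some $c>0$.*

**Remark 1.** For $t\ge1/2$ the first term in Theorem 1 dominates, and its exponent tends to $1/2$ as $s\to\infty$. For $t<1/2$ the rate stops improving at a finite value of $s$. In particular, for local linear smoothing with $t=0$, the exact rate in i) is $n^{-2/5}$ for every $s\ge12$. The known $n^{-2/5}$ limit for plug-in rules (Fan & Huang, 1999) comes from an asymptotic approximation to the MISE. The present limit applies to all selectors.

**Remark 2.** The second term is due to intermediate lengths. At the point $x_0$ alone, the error studied in Proposition 2 below is zero, and our proof gives the bound $n^{-(s-k)/(2s+1)}$. Theorem 2 gives the same bound over the admissible windows that contain $x_0$ and have length at least $n^{-1/(2s+1)}$.

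## 5. Further extensions: Long windows, adaptation and fixed functions

Theorem 1 is the case $\alpha=0$ of a more general result. Put $A=\alpha\vee h_*$, $\tau=\min(t,s-k)$ and
$$\rho_m=\frac{b^{s-k+1}}{\alpha\vee b},\qquad\rho_f=A^{t}\Big\{\frac{\lambda(A)}{nA}\Big\}^{1/2},\qquad\rho=\rho_m+\rho_f+b^{s-k+\tau}.\tag{10}$$

**Theorem 2.** *Assume (a1)–(a4). Uniformly over $\mathcal P$, the selector of Section 3 satisfies*
$$\mathcal L_{D,\alpha}(\hat h)=O_p(\rho),\qquad\sup_I\frac{M_I(\hat h_I)}{M_I(h_I)}=1+O_p(\rho^2),$$
*with the supremum taken as in (6). Moreover, $\rho_m+\rho_f$ is a lower bound for $\mathcal L_{D,\alpha}$, already for windows of positive length centred in $[x_0-D,x_0+D]$. Hence $\rho_m+\rho_f$ is the exact rate whenever $\alpha=O(b^{1-\tau})$. This includes every $\alpha$ if $t=1$ and $s\ge k+1$.*

We do not claim that the bounds match in the remaining cases.

As an example, take $p=1$, $t=1$, $s\ge3$ and a fixed $\alpha>0$. The exact rate is $(\log n/n)^{(s-1)/(2s+1)}$, which is smaller than the rate in (2) as soon as $s\ge7$. It is determined by the two ends of the window. For boundary effects in density bandwidth selection, see Cheng (1997).

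The loss in Theorem 1 ii) can be controlled without knowing $s$, by the method of Lepski (1991). Put
$$\|\psi\|_\beta=\max_{i\in\{k-1,k\}}\beta^i\sup_{\chi^+}|\psi^{(i)}|,\qquad\varsigma(\beta)=\Big(\frac{\log n}{n\beta}\Big)^{1/2}.$$
Let $\mathcal B$ be the set of powers of $1/2$ in $[h_*,1/\log n]$. Let $\hat b$ be the largest $\beta\in\mathcal B$ such that
$$\|\tilde m_\beta-\tilde m_{\beta'}\|_{\beta'}\le4C_1\varsigma(\beta')\quad\text{for all }\beta'\in\mathcal B,\ \beta'\le\beta.\tag{11}$$
The constant $C_1$ is that of Lemma 3. It depends on the bound $L$ in the assumptions, but not on $s$ or $t$.

**Theorem 3.** *Assume (a1)–(a4). The selector with pilot $\tilde m_{\hat b}$ attains the rate of Theorem 1 ii) for every $s\in(k,d+1]$ and $t\in[0,1]$.*

A minimax lower bound does not by itself contradict a statement about a fixed model, such as (2). The next result does.

**Theorem 4.** *Assume (a4), a uniform design and standard normal errors. Let $s'>s>k$, and fix any selector.*

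*i) There is a function $m$, independent of $n$, satisfying (a3) and $1/2\le m^{(k)}\le3/2$, for which the supremum of $|\hat h_I/h_I-1|$ over the windows of positive length centred at $x_0$ is not $o_p(n^{-(s'-k)/(2s'+1)})$.*

*ii) For each fixed window $I$ of positive length, there is such a function for which $|\hat h_I/h_I-1|$ is not $o_p(n^{-(s'-k+1)/(2s'+1)})$.*

**Remark 3.** Take $k=2$. For each $s<12$, part i) gives a function of smoothness $s$ at which (2) fails. For each $s<7$, part ii) shows failure on a single fixed window. So Theorem 1 and Corollary 1 of Giordano & Parrella (2014), with the target understood as in Section 2, need additional assumptions. Their proof restricts $a$ to an interval bounded away from zero. Also, their Lemma 3 bounds the $L^2$ error of a derivative by a multiple of the $L^2$ error of the function, which is not valid in general.

## Appendix: The optimality of the rolling selector

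Fix $s>k$, $t\in[0,1]$, $L\ge3$, $0<\kappa\le1/4$ and $d_0>0$.

**Assumptions**

(a1) The $X_i$ are i.i.d. The $\varepsilon_i$ are i.i.d. and independent of the design, with $E\varepsilon_i=0$, $\sigma^2\ge1/L$ and $E\varepsilon_i^4\le L$.

(a2) On $[0,1]$ we have $1/L\le f\le L$, and $|f(u)-f(u')|\le\min\{\epsilon_0,L|u-u'|^t\}$ whenever $|u-u'|\le d_0$.

(a3) The derivatives of $m$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. The last is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

(a4) $K$ is a symmetric density supported on $[-1,1]$ and Lipschitz on $\mathbb R$, and $K'$ has a version of bounded variation.

The constant $\epsilon_0>0$ is chosen in Lemma 2. It depends only on $K,p,v,L,\kappa$, and not on $d_0$. Hence every positive $t$-Hölder density (continuous, if $t=0$) satisfies (a2) for suitable $L$ and $d_0$.

Constants $c_*,C_*$ depend only on $K,p,v,L,\kappa$, while $c,C$ may depend on all fixed quantities. Bounds hold for large $n$, uniformly over $\mathcal P$, over $u\in\chi$ and over the windows considered. Write $g=m^{(k)}$, $h=h_*e^\theta$ and $e_n=\varsigma(h_*)=h_*^k\sqrt{\log n}$. Since $s>k\ge2$,
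$$\frac w{h_*}\le n^{-1/2}\le e_n=o(h_*),\qquad h_*=o(b),\qquad\Big(\frac{\log n}n\Big)^{1/2}=o(b^{s-k+1}),\qquad b^{s-k+1}\le\rho_m.\tag{12}$$

Let $P_n$ be the empirical measure of the design and $P_f$ its law. Let $\Omega_f$ be the event that
$$|P_n(T)-P_f(T)|\le C_0\{(|T|\vee w)\log n/n\}^{1/2}\quad\text{for all intervals }T.\tag{13}$$
For large $C_0$, its probability tends to one. This follows by applying Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$ and bracketing all the others. Any larger fixed $C_0$ may be used below.

Let $\bar f$ be the function obtained by averaging $f$ on each bin. On $\Omega_f$,
$$\|\hat f-\bar f\|_\infty\le Cn^{-3/20}\sqrt{\log n},\qquad\frac1{2L}\le\hat f\le2L,\qquad\sup_T\Big|P_n(T)-\int_T\hat f\Big|\le Cw.\tag{14}$$

### A representation of the criterion

For a measure $\mu$, put $\mu_{u,h}[\gamma]=h^{-1}\int\gamma((y-u)/h)\mu(dy)$. Let
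$$\Gamma_0=\{z^jK,\ z^jK^2:0\le j\le2p\},\qquad\dot\gamma=-\gamma-z\gamma',\qquad\Gamma=\Gamma_0\cup\{\dot\gamma:\gamma\in\Gamma_0\}.$$
The members of $\Gamma$ have bounded variation and support in $[-1,1]$. For a continuous function $\Delta$, define
$$\pi_\Delta(z)=\int_0^z\frac{(z-y)^p}{p!}\Delta(u+hy)\,dy,\qquad\mathbf s^\mu=(\mu_{u,h}[\gamma])_{\gamma\in\Gamma},\qquad\mathbf r^\mu_\Delta=(\mu_{u,h}[\gamma\pi_\Delta])_{\gamma\in\Gamma}.$$
The superscripts $n$, $f$, $\hat f$ and $1$ refer to $P_n$ and to the densities $f$, $\hat f$ and $1$. Let $\mathbf s_0,\mathbf r_0$ be the constant vectors obtained from the density $1$ and $\Delta\equiv1$.

The smoother reproduces polynomials of degree $p$, and $h^k\pi_g$ is the Taylor remainder of $m$. Hence the integrand of (4), divided by $h_*^{2(k-v)}$, equals
$$e^{2(k-v)\theta}\{\mathbf c(\mathbf s)^T\mathbf r\}^2+\sigma^2e^{-(2v+1)\theta}V(\mathbf s)\tag{15}$$
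at $(\mathbf s,\mathbf r)=(\mathbf s^n,\mathbf r^n_g)$. The functions $\mathbf c$ and $V$ are rational, and their denominators are powers of the determinant of the local moment matrix. They are therefore smooth near $\{y\mathbf s_0:1/L\le y\le L\}$.

Only the coordinates in $\Gamma_0$ enter (15). For these, and for almost every $\theta$,
$$\partial_\theta\mu_{u,h}[\gamma]=\mu_{u,h}[\dot\gamma],\qquad\partial_\theta\mu_{u,h}[\gamma\pi_g]=\mu_{u,h}[(\dot\gamma-k\gamma)\pi_g].$$
So (15) is absolutely continuous in $\theta$, with total derivative of the form
$$\Phi(\theta,\mathbf s,\mathbf r,\sigma^2)=e^{2(k-v)\theta}\mathbf r^TQ(\mathbf s)\mathbf r+\sigma^2e^{-(2v+1)\theta}V_1(\mathbf s),\tag{16}$$
where the symmetric matrix $Q$ and the function $V_1$ are smooth on the same set.

Put $\mathsf B=\mathbf c(\mathbf s_0)^T\mathbf r_0$ and $\mathsf V=V(\mathbf s_0)>0$. The number $-k!\,\mathsf B/v!$ is the coefficient of $z^v$ in the monic orthogonal polynomial of degree $k$ for the weight $K$. By symmetry this polynomial is $\prod_j(z^2-x_j^2)$ or $z\prod_j(z^2-x_j^2)$, with real $x_j\ne0$. Since $k-v$ is even, $\mathsf B\neq0$.

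Write $\phi^\mu(u,\theta)=\Phi(\theta,\mathbf s^\mu,\mathbf r_g^\mu,\sigma^2)$, and let $\phi^0$ be the value of $\Phi$ at $(\mathbf s,\mathbf r)=(f(u)\mathbf s_0,f(u)g(u)\mathbf r_0)$. Differentiating (15) for a constant density and a constant $g$ gives
$$\phi^0(u,\theta)=2(k-v)\mathsf B^2g(u)^2e^{2(k-v)\theta}-(2v+1)\frac{\sigma^2\mathsf V}{f(u)}e^{-(2v+1)\theta}.\tag{17}$$
In particular, $\mathbf r_0^TQ(\mathbf s_0)\mathbf r_0=2(k-v)\mathsf B^2$.

Finally, let $F_I(\theta)$ and $\hat F_I(\theta)$ be (4) and (8) divided by $h_*^{2(k-v)}$, with minimizers $\theta_I$ and $\hat\theta_I$. Almost everywhere,
$$F_I'=\int\phi^n\,d\nu_I,\qquad\hat F_I'=\int\hat\phi\,d\hat\nu_I,\qquad\text{where }\hat\phi=\Phi(\theta,\mathbf s^n,\mathbf r^n_{\tilde m^{(k)}},\hat\sigma^2).$$

### Preliminary results

**Lemma 1.** *On $\Omega_f$ the following hold for $h\in H_n$.*

*i) We have $|\mathbf s^n-\mathbf s^f|\le C\varsigma(h)$ and $|\mathbf s^n-\mathbf s^{\hat f}|\le Cw/h$. The same bounds, multiplied by $\Delta^*=\sup_{|y-u|\le h}|\Delta(y)|$, hold for $\mathbf r_\Delta$. Consequently*
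$$|\mathbf r^n_\Delta|\le C\Delta^*,\qquad|\mathbf r^n_\Delta-f(u)\mathbf r^1_\Delta|\le C\{h^t+\varsigma(h)\}\Delta^*.\tag{18}$$

*ii) Let $q\in\{f,\hat f\}$, and suppose that $|q(y)-f(u)|+|g(y)-g(u)|\le\zeta$ for $|y-u|\le2h$. Then $(\mathbf s^q,\mathbf r^q_g)$ is within $C_*\zeta$ of $(f(u)\mathbf s_0,f(u)g(u)\mathbf r_0)$. Its local Lipschitz constants in $\theta$ and in $u$ are at most $C_*\zeta$ and $C_*\zeta/h$.*

*Proof.* If $\gamma$ is supported on $[-1,1]$, integration by parts gives
$$|\mu_{u,h}[\gamma]-\mu'_{u,h}[\gamma]|\le C\,\mathrm{TV}(\gamma)\,h^{-1}\sup_{T\subseteq[u-h,u+h]}|\mu(T)-\mu'(T)|.$$
Also $\mathrm{TV}(\gamma\pi_\Delta)\le C\Delta^*$ for $\gamma\in\Gamma$. Part i) follows from (13), (14) and (a2).

For ii), a coordinate of $\mathbf r_g^q$ equals
$$\iint h^{-2}\,\Pi\Big(\frac{y-u}h,\frac{y'-u}h\Big)q(y)g(y')\,dy\,dy',$$
where $\Pi(z,z')=\gamma(z)(z-z')^p\{1(0<z'<z)-1(z<z'<0)\}/p!$. The function $\Pi$ has compact support and bounded variation in the plane. Hence a small change of $(u,\theta)$ to $(u',\theta')$ changes the rescaled kernel by at most $C_*(|u-u'|/h+|\theta-\theta'|)$ in $L^1$, and leaves its integral unchanged. Subtracting the constant $f(u)g(u)$ from $q(y)g(y')$ proves the claims for $\mathbf r^q_g$. The same argument in one variable applies to $\mathbf s^q$. □

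**Lemma 2.** *There are $\epsilon_0>0$ and $\Theta\geq1$, depending only on $K,p,v,L,\kappa$, such that the following hold on $\Omega_f$ for every admissible $I$.*

*i) We have $F_I\ge c_*$ and $|\theta_I|<\Theta$. Also $|\hat\theta_I|<\Theta$, provided that $\sup_{\chi^+}|\tilde m^{(k)}-g|+|\hat\sigma^2-\sigma^2|$ is below a small constant.*

*ii) For $|\theta|\le\Theta$,*
$$|\phi^n-\phi^{\hat f}|\le Cn^{-1/2},\qquad|\phi^{\hat f}-\phi^f|\le Ce_n,\qquad|\partial_u\phi^{\hat f}|\le C/h_*,\tag{19}$$
$$|\phi^f-\phi^0|+|\partial_\theta(\phi^f-\phi^0)|+h_*|\partial_u\phi^f|\le Ch_*^\tau.\tag{20}$$

*iii) The function $E_I(\theta)=\int\phi^{\hat f}(u,\theta)\,d\nu_I(u)$ has all its difference quotients on $[-\Theta,\Theta]$ in $[c,C]$, and $|E_I(\theta_I)|\le Cn^{-1/2}$.*

*Proof.* By Lemma 1, $(\mathbf s^n,\mathbf r^n_g)$ is within $C_*\epsilon_0+o(1)$ of $(f(u)\mathbf s_0,f(u)g(u)\mathbf r_0)$ for all $h\in H_n$. So in (15), $\mathbf c^T\mathbf r$ and $V$ are within $C_*\epsilon_0+o(1)$ of $\mathsf Bg(u)$ and $\mathsf V/f(u)$. By (5) and (14), the mean of $g^2$ under $\nu_I$ or $\hat\nu_I$ is at least $\kappa/(4L^2)$. For all sufficiently small $\epsilon_0$ we obtain
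$$c_*\le\frac{F_I(\theta)}{e^{2(k-v)\theta}+e^{-(2v+1)\theta}}\le C_*.$$
By (18), the same holds for $\hat F_I$ under the stated proviso. Comparison with $\theta=0$ proves i) and fixes $\Theta$.

Part ii) follows from Lemma 1, (12) and the chain rule. For (20) we take $\zeta=Ch_*^\tau$.

Taking instead $q=\hat f$ and $\zeta=\epsilon_0+o(1)$ gives $|\partial_\theta(\phi^{\hat f}-\phi^0)|\le C_*\epsilon_0+o(1)$. By (17), $c_*\le\partial_\theta\phi^0\le C_*$ on $[-\Theta,\Theta]$. Reducing $\epsilon_0$ gives the bounds on the difference quotients.

By (19), $|F_I'-E_I|\le Cn^{-1/2}$ almost everywhere. If $|E_I(\theta_I)|$ exceeded this bound, the continuity of $E_I$ would make $F_I$ strictly monotone near its interior minimizer. This is impossible. □

The next lemma controls the pilot on all windows at once, without an extra logarithm. Put $\delta=\tilde m-m$, $R=D+\alpha+b$ and
$$\xi(u)=\sup_{|y-u|\le2b}\big\{b^{k-s}|\delta^{(k)}(y)|+b^{k-1-s}|\delta^{(k-1)}(y)|\big\}.$$

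**Lemma 3.** *We have $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$. There is a constant $C_1=C_1(L,d,k,\Lambda)$ such that, with probability tending to one,*
$$\|\tilde m_\beta-m\|_\beta\le C_1\{\beta^s+\varsigma(\beta)\}\quad\text{for all }\beta\in\mathcal B\cup\{b\}.\tag{21}$$
*In particular, $\sup_{\chi^+}|\delta^{(k)}|=o_p(1)$. Moreover, there is $Z=O_p(1)$ such that every $I\in\mathcal I(D,\alpha)$ of length $a$ satisfies*
$$\sup_I\xi\le Z(1+a/R)^{1/2},\qquad\int_I\xi^2\le Z^2a.\tag{22}$$

*Proof.* The errors remain i.i.d. after ordering by the design, and the squared consecutive differences of $m$ sum to at most $L^2$. The first claim follows from the inequalities of Chebyshev and Cauchy–Schwarz.

With probability at least $1-Ln^{-1/3}$, all $|\varepsilon_i|\le n^{1/3}$. Let $\varepsilon_i'$ be $\varepsilon_i1(|\varepsilon_i|\le n^{1/3})$ minus its mean. That mean is at most $L/n$ in absolute value. Put
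$$\eta_j=\max_{0\le l\le d}\Big|\frac1{n\beta}\sum_{|X_i-j\beta|\le\beta}(X_i/\beta-j)^l\varepsilon_i'\Big|.$$
On $\Omega_f$, the rescaled Gram matrices of the fits needed on $\chi^+$ are within $o(1)$ of their expectations, by the argument of Lemma 1 i). Their eigenvalues are therefore bounded below. Comparing $\tilde P_j$ with the Taylor polynomial of $m$ at $j\beta$, and applying Leibniz's rule, we get on these two events
$$|(\tilde m_\beta-m)^{(i)}(y)|\le C\beta^{-i}\Big(\beta^s+n^{-1}+\max_{|j\beta-y|\le\beta}\eta_j\Big),\qquad i\le k,\quad y\in\chi^+.\tag{23}$$
Conditionally on a design in $\Omega_f$, Bernstein's inequality gives
$$P(\eta_j>y\mid X)\le C\exp\{-cn\beta y^2/(1+n^{1/3}y)\}.\tag{24}$$
Since $n^{1/3}\varsigma(\beta)\le n^{1/3}e_n\to0$, a union bound proves (21).

Now take $\beta=b$. We have $nb^{2s+1}=\lambda_0$ and $n^{1/3}b^s\to0$. So (24) gives $P(\eta_j>yb^s\mid X)\le Ce^{-c\lambda_0y}$ for $y\ge1$.

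Divide $\chi$ into the blocks $\chi\cap[x_0+iR,x_0+(i+1)R]$. Let $T_i$ be the maximum of $\eta_j/b^s$ over the points $j\beta$ within $3b$ of block $i$, with $T_i=0$ for an empty block. There are at most $CR/b\le Ce^{\lambda_0}$ such points, so $E(T_i^4\mid X)\le C$. Given the design, $T_i$ and $T_{i'}$ are independent if $|i-i'|\ge10$. Chebyshev's inequality yields
$$P\Big(\sum_{|i|\le2^l}T_i^2>(C+y)2^l\ \Big|\ X\Big)\le C2^{-l}y^{-2}.$$
Summing over $l\ge0$, we obtain $\sup_{N\ge1}N^{-1}\sum_{|i|\le N}T_i^2=O_p(1)$.

By (23), $\xi\le C(1+T_i)$ on block $i$. A window of length $a$ in $\mathcal I(D,\alpha)$ is covered by the blocks with $|i|\le2+a/R$. This proves the first inequality in (22), and the second when $a\ge R$. When $a<R$, the second follows from the first after enlarging $Z$. □

We now bound the two parts of $\hat F_I'-F_I'$. In both propositions the supremum is over $I\in\mathcal I(D,\alpha)$ and $|\theta|\le\Theta$, and we write $a=|I|$.

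**Proposition 1.** $\ \sup\big|\int(\hat\phi-\phi^n)\,d\hat\nu_I\big|=O_p(\rho_m+b^{s-k+\tau})$.

*Proof.* By (16), adding a function $\Delta$ to $g$ changes $\phi^n$ by
$$e^{2(k-v)\theta}\big\{2(\mathbf r_g^n)^TQ(\mathbf s^n)\mathbf r^n_\Delta+(\mathbf r^n_\Delta)^TQ(\mathbf s^n)\mathbf r^n_\Delta\big\}.\tag{25}$$
Take $\Delta=\delta^{(k)}$, so that $\Delta^*\le b^{s-k}\xi(u)$. On $\Omega_f$, Lemma 1 and the inequality $\tau\le s-k$ give
$$\hat\phi-\phi^n=\mathbf a(u)^T\mathbf r^1_\Delta+O\big(b^{s-k+\tau}\{\xi(u)+\xi(u)^2\}+|\hat\sigma^2-\sigma^2|\big),$$
where
$$\mathbf a(u)=2e^{2(k-v)\theta}f(u)^2g(u)\,Q(f(u)\mathbf s_0)\mathbf r_0.$$
By Lemma 3, (12) and (14), the remainder contributes $O_p(b^{s-k+\tau}+\rho_m)$.

If $a\le b$, then $\rho_m=b^{s-k}$, and (22) bounds the main term by $CZ\rho_m$.

Suppose that $a>b$. For a fixed bounded vector function $\mathbf G$ we have
$$\mathbf r^1_\Delta=\mathbf U'(u),\qquad\mathbf U(u)=\int_{-1}^1\mathbf G(z)\,\delta^{(k-1)}(u+hz)\,dz.$$
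Thus $|\mathbf U'(u)|\le Cb^{s-k}\xi(u)$, and $|\mathbf U(y)|\le Cb^{s-k+1}\xi(u)$ for $|y-u|\le b$.

Since $\tau\le\min(1,s-2)$, we have $b^\tau\ge n^{-1/7}$. As $3/20>1/7$, (14) gives $\|\hat f-f\|_\infty\le Cb^\tau$.

Divide $I$ into pieces with lengths in $[b/2,b]$ and endpoints $u_0<\dots<u_N$. Put $\mathbf a_i=f(u_i)\mathbf a(u_i)$. These vectors are bounded, $|\mathbf a_{i+1}-\mathbf a_i|\le Cb^\tau$, and $\hat f\mathbf a=\mathbf a_i+O(b^\tau)$ on the $i$th piece. Summation by parts gives
$$\begin{aligned}\Big|\int_I\hat f\,\mathbf a^T\mathbf U'\Big|&\le\Big|\sum_{i=1}^N\mathbf a_i^T\{\mathbf U(u_i)-\mathbf U(u_{i-1})\}\Big|+Cb^{s-k+\tau}\int_I\xi\\&\le Cb^{s-k+1}\sup_I\xi+Cb^{s-k+\tau}\int_I\xi.\end{aligned}$$
Divide by $\int_I\hat f\ge a/(2L)$ and apply (22). The result follows because
$$a^{-1}(1+a/R)^{1/2}\le a^{-1}+R^{-1}\le2/(\alpha\vee b).\qquad\square$$

**Proposition 2.** $\ \sup\big|\int\phi^n\,d(\hat\nu_I-\nu_I)\big|=O_p(\rho_f+\rho_m)$.

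*Proof.* On $\Omega_f$, (19) allows us to replace $\phi^n$ by $\phi^{\hat f}$ at a cost of $O(n^{-1/2})$. If $a\le4w$, then $\phi^{\hat f}$ varies over $I$ by $O(w/h_*)=O(n^{-1/2})$, and we are done. Let $a>4w$.

*Reduction to a deterministic integrand.* Suppose that two measures give the same mass to each bin, and that these masses lie in $[w/(2L),2Lw]$. Then their normalized averages over $I$ of a function with Lipschitz constant $C/h_*$ differ by $O(w/h_*)$. To see this, subtract a constant so that the function is $O(a/h_*)$ on $I$. The full bins and the two end bins then contribute $O(aw/h_*)$ to the difference of the integrals. The two masses of $I$ are of order $a$ and differ by $O(w)$.

Apply this to $\phi^{\hat f}-\phi^f$ and the densities $f$ and $\bar f$. Then pass from $\bar f$ to $\hat f$ using (14) and (19). Since $e_n\le n^{-2/5}\sqrt{\log n}$,
$$\Big|\int(\phi^{\hat f}-\phi^f)\,d(\hat\nu_I-\nu_I)\Big|\le Cn^{-1/2}+Ce_nn^{-3/20}\sqrt{\log n}\le Cn^{-1/2}.$$
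Apply it also to $\phi^f$, the density $\hat f$ and the measure $P_n$. It remains to bound
$$\Xi_I(\theta)=\frac1{P_n(I)}\int_I\Big(\phi^f-\int\phi^f\,d\nu_I\Big)\,d(P_n-P_f),$$
where $P_n(I)\ge ca$ on $\Omega_f$ and $\phi^f$ is deterministic.

*A maximal inequality.* Let $J$ be an interval, let $\psi$ be deterministic with $|\psi|\le1$ on $J$, and let $r\ge2$. Then
$$\Big\|\sup_{T\subseteq J}\Big|\int_T\psi\,d(P_n-P_f)\Big|\Big\|_{L^r}\le Cn^{-1}\{r(n|J|+r)\}^{1/2},\tag{26}$$
where $T$ ranges over intervals. Indeed, after symmetrization and conditioning on the design, the supremum is at most twice a maximal partial sum of weighted random signs. The inequalities of Doob and Khintchine bound its conditional norm by $Cn^{-1}(rN_J)^{1/2}$, where $N_J=nP_n(J)$. Finally, $\|N_J\|_{L^{r/2}}\le C(n|J|+r)$.

*A union bound over scales.* Put $a_l=2^lA$ and $r_l=\lambda(A)+l+1$, for the integers $l\ge0$ with $a_l\le2$. Then $r_l\le C\log n\le na_l$. Each window in the family with $a\le a_l$ lies in one of at most $C(1+D/a_l)\le Ce^{\lambda(A)}$ fixed intervals $J\subseteq\chi$ of length at most $2a_l$.

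Choose $u_J\in J$ and put $\psi_\theta(u)=\phi^f(u,\theta)-\phi^f(u_J,\theta)$. By (17) and (20),
$$|\psi_\theta|+|\partial_\theta\psi_\theta|\le Ca_l^\tau\quad\text{on }J.$$
Use the inequality $\sup_\theta|G(\theta)|\le|G(0)|+\int_{-\Theta}^\Theta|G'|$, then Minkowski's inequality and (26). It follows that
$$Y_J=\sup_{T\subseteq J}|(P_n-P_f)(T)|+a_l^{-\tau}\sup_{\theta,\,T\subseteq J}\Big|\int_T\psi_\theta\,d(P_n-P_f)\Big|$$
has $L^{r_l}$ norm at most $C(a_lr_l/n)^{1/2}$. For $y\ge e$, the probability that some $Y_J$ exceeds $y$ times this bound is at most
$$\sum_lCe^{\lambda(A)}y^{-r_l}\le C/y.$$
Hence $Y_J\le Z'(a_lr_l/n)^{1/2}$ for all $l$ and $J$, with a single $Z'=O_p(1)$.

If $a_l/2\le a\le a_l$, we conclude that
$$|\Xi_I(\theta)|\le CZ'a_l^{\tau-1/2}(r_l/n)^{1/2}.\tag{27}$$
If $a<A/2$, then $A=h_*$. By (20), the integrand of $\Xi_I$ has supremum and variation $O(ah_*^{\tau-1})$ on $I$. Integration by parts then gives (27) with $l=0$.

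For $\tau\ge1/2$, the right side of (27) is $O_p(\sqrt{\log n/n})=o_p(\rho_m)$. For $\tau<1/2$, its maximum over $l$ is $O_p(A^{\tau-1/2}\{\lambda(A)/n\}^{1/2})$. This is $O_p(\rho_f)$ if $\tau=t$. If $\tau=s-k$, it is $O_p(h_*^{s-k}e_n)=o_p(\rho_m)$. □

For the lower bounds we use the standard reduction to testing (see Tsybakov, 2009, Chapter 2), in a form that allows the target to depend on the design.

**Lemma 4.** *Let $\mathbb P_0,\dots,\mathbb P_N$, $N\ge1$, be laws of the sample with $\mathbb E_0(d\mathbb P_j/d\mathbb P_0)^2\le(N+1)^{1/2}$. Let $\Omega$ be a set of designs with $\min_j\mathbb P_j(\Omega)\to1$, and let $0<\varrho\to0$. Fix a finite family of windows. Suppose that on $\Omega$, for each $i\ne j$, some window in the family satisfies $|\theta_I^{(i)}-\theta_I^{(j)}|\ge\varrho$, where superscripts indicate the model. Then, for large $n$ and every selector,*
$$\frac1{N+1}\sum_{j=0}^N\mathbb P_j\Big(\max_I|\hat h_I/h_I^{(j)}-1|\ge\varrho/4\Big)\ge\frac17.$$

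*Proof.* The events $B_j=\Omega\cap\{\max_I|\hat h_I/h_I^{(j)}-1|<\varrho/4\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$\sum_j\mathbb P_j(B_j)\le(N+1)^{1/4}\sum_j\mathbb P_0(B_j)^{1/2}\le(N+1)^{3/4}.$$
The claim follows because $1-2^{-1/4}>1/7$. □

By Lemma 2 iii), the separation required in Lemma 4 can be checked on the functions $E_I$:
$$C|\theta_I^{(i)}-\theta_I^{(j)}|\ge\inf_{|\theta|\le\Theta}|E_I^{(i)}(\theta)-E_I^{(j)}(\theta)|-Cn^{-1/2}.\tag{28}$$

### Proofs of the theorems

**Proof of Theorem 2.** *Upper bound.* By Lemmas 2 and 3, with probability tending to one, $|\hat\theta_I|<\Theta$ for all admissible $I$. By (19) and Propositions 1 and 2, $\hat F_I'=E_I+O_p(\rho)$, uniformly in $I$ and in almost every $\theta\in[-\Theta,\Theta]$.

The last argument in the proof of Lemma 2 gives $E_I(\hat\theta_I)=O_p(\rho)$. Lemma 2 iii) then gives $\sup_I|\hat\theta_I-\theta_I|=O_p(\rho)$, which is the first claim. Between $\theta_I$ and $\hat\theta_I$ we have $|F_I'|\le C(|\hat\theta_I-\theta_I|+n^{-1/2})$. Since $F_I\ge c_*$, the second claim follows.

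For the lower bound it suffices to treat the larger of $\rho_f$ and $\rho_m$ for each $n$. We use standard normal errors and put $m_0(u)=u^k/k!$. All the models below have $g\ge1/2$, so every window is admissible.

*Lower bound when $\rho_f\ge\rho_m$.* In this case (12) implies that $n^{-1/2}=o(\rho_f)$ and $A^{t-1/2}\to\infty$. Hence $A\to0$.

Put $a=16e^\Theta A$. Let $I_1,\dots,I_N$ be the windows of length $a$ centred at the points $x_j=x_0+(j-1)a$ with $0\le(j-1)a\le D\wedge\alpha_0$. Then $\log(N+1)\asymp\lambda(A)$.

Choose odd Lipschitz functions $\omega_0,\omega_1$, bounded by one, as follows. The function $\omega_0$ is supported on $[-1/2,1/2]$ and equals one on $[1/8,3/8]$. On the positive half-line, $\omega_1$ is nonnegative, not identically zero, and supported on $[3/16,5/16]$. Take $m=m_0$ in all models, with design densities
$$f_0(u)=1+\zeta\sum_{j=1}^N\omega_0\Big(\frac{u-x_j}a\Big),\qquad f_j(u)=f_0(u)+\eta\,\omega_1\Big(\frac{u-x_j}a\Big),$$
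where
$$\zeta=c_1a^t,\qquad\eta=c_1\Big\{\frac{\log(N+1)}{na}\Big\}^{1/2}.$$
We have $\eta=O(e_n)$ and $e_n=o(\zeta)$. For small $c_1$, these functions are densities satisfying (a2), and
$$\mathbb E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2=\Big\{1+\int\frac{(f_j-f_0)^2}{f_0}\Big\}^n\le e^{2na\eta^2}\le(N+1)^{1/2}.$$
For every interval $T$,
$$|P_{f_j}(T)-P_{f_0}(T)|\le\eta(a|T|)^{1/2}\le C(|T|\log n/n)^{1/2}.$$
So on $\Omega=\bigcup_j\Omega_{f_j}$, inequality (13) holds for all the densities at once, with a larger fixed $C_0$. Lemma 2 therefore applies on $\Omega$ to every model.

Take $i\ne j$, labelled so that $j\ge1$. On $I_j$ we have $f_i=f_0$, and both $f_i$ and $f_j$ give $I_j$ mass $a$. The function $\phi^{\hat f}$ is the same in all the models. Hence
$$E^{(j)}_{I_j}(\theta)-E^{(i)}_{I_j}(\theta)=\eta\int\omega_1(z)\,\phi^{\hat f}(x_j+az,\theta)\,dz.$$
Let $z$ be in the support of $\omega_1$. Since $h\le a/16$, the density $f_0$ equals $1+\zeta\,\mathrm{sign}(z)$ within distance $h$ of $x_j+az$. There $\phi^{f_0}$ is given exactly by (17), and $\phi^{\hat f}=\phi^{f_0}+O(e_n)$ by (19). As $\omega_1$ is odd, the last display equals
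$$\eta\Big\{(2v+1)\mathsf Ve^{-(2v+1)\theta}\frac{2\zeta}{1-\zeta^2}\int_0^\infty\omega_1+O(e_n)\Big\}\ge c\,\eta\zeta.$$
Since $\eta\zeta\asymp\rho_f$, (28) and Lemma 4 prove (9) in this case.

*Lower bound when $\rho_m>\rho_f$.* Take $f\equiv1$. Fix a $C^\infty$ function $\psi$, supported on $[-1,1]$, with $\psi^{(k-1)}(0)=1$.

We first compute the effect of one bump. Let $m$ satisfy (a3), and add to $g$ the function $\Delta(u)=\vartheta\psi^{(k)}((u-y)/\beta)$, where $\vartheta\to0$, $\beta\to0$ and $h_*=o(\beta)$. On $\Omega_f$, (18) gives $\mathbf r_\Delta^n=\Delta(u)\mathbf r_0+o(\vartheta)$, and $\mathbf r^n_\Delta=0$ if $|u-y|>2\beta$. For $|u-y|\le2\beta$, Lemma 1 gives $\mathbf s^n=\mathbf s_0+o(1)$ and $\mathbf r_g^n=g(y)\mathbf r_0+o(1)$. By (25), (17) and (19), the change in $E_I(\theta)$ is
$$\frac1{|I|}\Big\{4(k-v)\mathsf B^2e^{2(k-v)\theta}g(y)\int_I\Delta+o(\vartheta\beta)\Big\}+O(n^{-1/2}).\tag{29}$$
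If $y$ is the right endpoint of $I$ and $|I|\ge\beta$, then $\int_I\Delta=\vartheta\beta$. If both endpoints are at distance at least $\beta$ from $y$, then $\int_I\Delta=0$.

Now consider the windows with centre in $(x_0+4b\mathbb Z)\cap[x_0,x_0+D\wedge\alpha_0]$ and half-length in $(b+4b\mathbb Z)\cap[\alpha/2,\alpha+4b]$. They belong to $\mathcal I(D,\alpha)$, and their lengths are of order $\alpha\vee b$. Let $y_1,\dots,y_N$ be their distinct right endpoints, and choose one such window $I_j$ for each $y_j$. Then $N\ge1$ and $N\ge c\{1+(D+\alpha)/b\}$. Since
$$\lambda(b)\ge\lambda_0-\frac{\log\lambda_0}{2s+1}\ge\frac{\lambda_0}2,$$
we have $\log(N+1)\ge c\lambda_0$.

Put $m_j(u)=m_0(u)+c_1b^s\psi((u-y_j)/b)$. For small $c_1$, these functions satisfy (a3), and
$$\mathbb E_0\Big(\frac{d\mathbb P_j}{d\mathbb P_0}\Big)^2=\Big\{\int_0^1e^{(m_j-m_0)^2}\Big\}^n\le e^{Cc_1^2\lambda_0}\le(N+1)^{1/2}.$$
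The right endpoints lie in $x_0+b+4b\mathbb Z$, and the left endpoints lie in $x_0-b+4b\mathbb Z$. So only the $j$th bump has a nonzero integral over $I_j$. Apply (29) with $\beta=b$ and $\vartheta=c_1b^{s-k}$. For $j\ge1$ and $i\ne j$, it gives $|E_{I_j}^{(j)}-E_{I_j}^{(i)}|\ge c\rho_m$ on $[-\Theta,\Theta]$. Inequality (28) and Lemma 4 prove (9).

Finally, $b^{s-k+\tau}=O(\rho_m)$ whenever $\alpha=O(b^{1-\tau})$. □

**Proof of Theorem 1 and Corollary 1.** Apply Theorem 2 with $\alpha=0$. Then $A=h_*$, $\rho_m=b^{s-k}$ and $\rho_f=h_*^{k+t}\lambda(h_*)^{1/2}$. If $D=0$, then $\lambda\equiv1$. If $D=1$, then $\lambda_0\asymp\lambda(h_*)\asymp\log n$. This proves the theorem.

For the corollary, choose $\kappa$ so that all windows containing $x_0$ are admissible. Then choose $L$ and $d_0$ so that (a2) holds. The exponent $(s-2)/(2s+1)$ is strictly increasing and equals $2/5$ at $s=12$. □

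**Proof of Theorem 3.** Take $D=1$ and $\alpha=0$. Let $\beta_s$ be the largest $\beta\in\mathcal B$ with $\beta^s\le\varsigma(\beta)$. Then $\beta_s\asymp b$ and $\varsigma(\beta_s)\asymp b^s$.

The quantity $\|\cdot\|_\beta$ increases with $\beta$, while $\varsigma$ decreases. So on the event (21), $\beta_s$ satisfies (11). Hence $\hat b\ge\beta_s$, and (11) and (21) give
$$\|\tilde m_{\hat b}-m\|_{\beta_s}\le6C_1\varsigma(\beta_s)\le Cb^s.$$
For this pilot, $\xi$ is bounded on $\chi$ and $\sup_{\chi^+}|\delta^{(k)}|\to0$. In particular, (22) holds. The upper bound in Theorem 2 uses no other property of the pilot. □

**Proof of Theorem 4.** Put $n_l=2^l$ and $\beta_l=n_l^{-1/(2s'+1)}$, for all large $l$. In part i), take $I_l=[x_0-\beta_l,x_0+\beta_l]$. In part ii), take $I_l=I$. Let $y_l$ be the right endpoint of $I_l$. For a sequence $\iota=(\iota_l)$ of zeros and ones, define
$$m_\iota(u)=m_0(u)+c_1\sum_l\iota_l\,\beta_l^{s'}\psi\Big(\frac{u-y_l}{\beta_l}\Big).$$
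The $l$th term has Hölder norm of order $s$ at most $Cc_1\beta_l^{s'-s}$, and these bounds are summable. So for small $c_1$, every $m_\iota$ satisfies (a3) and $1/2\le m_\iota^{(k)}\le3/2$.

At sample size $n_l$, compare two sequences that differ only in $\iota_l$. The second moment of their likelihood ratio is at most $e^{Cc_1^2}\le\sqrt2$. By (29) and (28), on $\Omega_f$ their values of $\theta_{I_l}$ differ by at least
$$\varrho_l=c\,\beta_l^{s'-k+1}/|I_l|,$$
uniformly in the other coordinates. Apply Lemma 4 with $N=1$, and average over independent fair coordinates. For all large $l$,
$$E_\iota\,\mathbb P_{\iota,n_l}\big(|\hat h_{I_l}/h_{I_l}-1|\ge\varrho_l/4\big)\ge1/7.$$
By the reverse Fatou lemma, there is a fixed $\iota$ for which the upper limit of these probabilities is at least $1/7$. In both parts, $\varrho_l$ has the order stated in the theorem. □
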